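# Oseen Problems at Polynomially Large Reynolds Number Are as Hard as Dense Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the worst-case cost of solving Oseen problems when the wind is part of the input and the Reynolds number may be any fixed power of the number $N$ of unknowns. We prove that a solver which reaches a fixed relative accuracy $\delta<1$ in $N^{\gamma+o(1)}$ operations would solve dense, polynomially conditioned $n\times n$ systems in $n^{2\gamma+o(1)}$ operations. This is shown in three settings. The first is the differential equation on a thin three-dimensional periodic box, with nearly uniform winds and fully resolved solutions. The second is the planar finite element discretization used by Bramble, Pasciak and Vassilev, with piecewise polynomial solenoidal winds. The third is the planar upwind MAC scheme, whose velocity block alone can be inverted in nearly linear time. Hence none of these problems has a Reynolds-robust solver of almost linear cost, unless dense systems can be solved in almost quadratic time. If dense systems require matrix multiplication time, then nested dissection has the optimal exponent for both planar discretizations.

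**Key words.** nonsymmetric saddle point systems, Oseen equations, Reynolds-robust solvers, Uzawa algorithm, nested dissection, computational complexity.

**AMS subject classifications.** 65N22, 65F10, 65Y20, 68Q17, 76D07.

## 1 Introduction

This paper gives a conditional lower bound for the cost of solving the Oseen equations

$$-\nu\Delta u+(w\cdot\nabla)u+\nabla p=f,\qquad \nabla\cdot u=0,$$

with a given solenoidal wind $w$. One such problem is solved in each step of the Picard iteration for the steady Navier–Stokes equations. Discretization leads to a system

$$\begin{pmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&0\end{pmatrix}\begin{pmatrix}X\\Y\end{pmatrix}=\begin{pmatrix}F\\G\end{pmatrix},\qquad \mathbf A=\nu\mathbf S+\mathbf K, \tag{1.1}$$

with $N$ unknowns. Here $\mathbf S$ represents $-\Delta$, $\mathbf K$ represents convection, and $\mathbf B$ represents the divergence. The symmetric part $\mathbf A_s$ of $\mathbf A$ is positive definite.

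Bramble, Pasciak and Vassilev [6] proved that inexact Uzawa algorithms solve (1.1) at a rate which is independent of the mesh but deteriorates as $\nu\to0$. They suggested that an efficient approximate inverse of $\mathbf A$, used in their multistep algorithm, could give a better method at high Reynolds number. This raises two questions. Does such an approximate inverse exist? If it does, can the saddle point system be solved at comparable cost?

Robustness in $\nu$ has since been pursued through Schur complement preconditioners [9], [15] and augmented Lagrangian methods [5], [10]. Some of these are very robust in experiments. For upwind discretizations, the directed Laplacian solver of Cohen et al. [7] inverts $\mathbf A$ in nearly linear time for every wind. For the full planar system, nested dissection [11], [17], [1] costs $N^{\omega/2+o(1)}$ operations for every $\nu$. Here $\omega$ is the exponent of matrix multiplication, for which the bound $\omega\le 9/4$ was recently obtained [18], [19]. Convection–diffusion problems are among the benchmarks for fast solvers proposed in [2].

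We show that, for the planar discretizations considered here, an improvement on the exponent of nested dissection for all winds and all polynomially large Reynolds numbers would solve dense linear systems faster than matrix multiplication. We prove a corresponding reduction for the differential equation in a thin three-dimensional box, so the difficulty is not just an effect of insufficient resolution. Unless dense systems can be solved in almost quadratic time, both questions above have negative answers at almost linear cost. The first fails for the Galerkin discretization of [6], and the second fails for the upwind MAC scheme.

The closest earlier results are reductions from general to structured linear systems. Kyng and Zhang [16] initiated this subject, treating truss and multicommodity matrices among others. Ding et al. [8] treated Laplacians of simplicial complexes, and Augenstein [3] recently encoded sparse systems in Maxwell's equations. We know of no such result for incompressible flow. Here the domain and the mesh are standard and the viscosity is a constant, so all the information in the matrix has to be carried by a solenoidal wind.

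The remaining sections are arranged as follows. Section 2 states the main result. Sections 3, 4 and 5 give the reductions for the differential equation, the Galerkin discretization and the upwind discretization. Section 6 completes the proof and applies the result to direct methods and Uzawa algorithms.

## 2 Dense systems and the main result

We count arithmetic operations and comparisons, including all setup work. Algorithms may be randomized, with polynomially small failure probability. The Euclidean norm is $|\cdot|$, and $C$ denotes a constant independent of the size and the data of the problem.

We say that *dense systems have exponent at most $s$* if, for every $c\ge1$, the following can be done in $n^{s+o(1)}$ operations. Given $b\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$ with $\|M\|\le1$ and $\|M^{-1}\|\le n^c$, compute $x=M^{-1}b$ with relative error at most $n^{-c}$. This holds with $s=\omega$. We know of no smaller exponent; see Bafna and Vyas [4] for evidence that there is none.

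Fix $\delta\in(0,1)$. We consider four problems.

**(P1)** The Oseen equations for a mean-zero velocity on
$$\Omega_n=(\mathbb R/2\pi n\mathbb Z)^2\times(\mathbb R/2\pi\mathbb Z).$$
The solenoidal wind and the mean-zero force are trigonometric polynomials with wave vectors in
$$\Lambda_n=\{(\xi,m)\in n^{-1}\mathbb Z^2\times\mathbb Z:\ |\xi_1|,|\xi_2|\le2,\ |m|\le6\}.$$
Input and output are Fourier coefficients on $\Lambda_n$, and $N=|\Lambda_n|$. A solver need only succeed on resolved instances, namely those for which the Fourier–Galerkin solution on $\Lambda_n$ has relative error at most $\delta/2$.

**(P2)** The system (1.1) for the finite element pair of [6] on the unit square, with a continuous, solenoidal, piecewise quintic wind (see Section 4).

**(P3)** The velocity problem $\mathbf AX=F$ of (P2).

**(P4)** The system (1.1) for the upwind MAC scheme on the unit square, with a discretely solenoidal wind in the velocity space (see Section 5).

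Errors are measured in $\|\nabla\cdot\|$ for (P1) and in $\|\cdot\|_{\mathbf A_s}$ otherwise. A *robust solver of exponent $\gamma\ge1$* returns the velocity with relative error at most $\delta$ and, for every fixed $c$, uses $N^{\gamma+o(1)}$ operations whenever $\|w\|_\infty\le2$ and $\nu\ge N^{-c}$. No structure is assumed of the solver.

**Theorem 2.1** *If any one of (P1)–(P4) has a robust solver of exponent $\gamma$, then dense systems have exponent at most $2\gamma$.*

**Remark 2.1** This is a worst-case statement. The winds depend on $M$, and the Reynolds numbers are large powers of $N$ which we have not optimized. Nothing is asserted about a fixed wind or about bounded mesh Péclet numbers.

Throughout, $n\ge2$, $x=M^{-1}b$, and $R\ge n$ is a power of two. In Section 3 we assume

$$\|M\|\le1,\qquad\|M^{-1}\|\le R. \tag{2.1}$$

In Sections 4 and 5 we assume instead that

$$\|M\|\le2,\qquad \|M^{-1}\|\le2R,\qquad M_{ij}\in(-1,1)\text{ is an odd multiple of }R^{-4}. \tag{2.2}$$

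A matrix satisfying (2.1) can be rounded to one satisfying (2.2). This changes $M$ by at most $R^{-3}$ in norm, and hence changes $x$ by at most $2R^{-2}|x|$.

We say that a discrete problem with $G=0$ *represents* $(M,b)$ if the following hold.

1. Its data can be computed from $(M,b)$ in $O(N)$ operations, and they satisfy $\|w\|_\infty\le2$ and $\nu\ge R^{-C}$.
2. The entries of $F$ and of the velocity $X$ are bounded by $R^C|x|$.
3. There is a vector $\tilde x$ with $|\tilde x-x|\le C|x|/R$, each entry of which is the difference of two specified entries of $X$ times a known factor of modulus at most $R^4$.

Both discrete reductions start from an exact solution of the inviscid problem and use the next lemma.

**Lemma 2.1** *Let $Z$ be a subspace of the velocity space on which $(\mathbf KV,V)\ge0$. Let $X,X_*\in Z$ satisfy*
$$\nu(\mathbf SX,V)+(\mathbf KX,V)=(\mathbf KX_*,V)\quad\text{for all }V\in Z,$$
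*and set $E=X-X_*$. Then, for all $V\in Z$,*
$$\|X\|_{\mathbf S}\le\|X_*\|_{\mathbf S},\qquad (\mathbf KE,E)\le\nu\|X_*\|_{\mathbf S}^2,\qquad |(\mathbf KE,V)|\le\nu\|X_*\|_{\mathbf S}\|V\|_{\mathbf S}.$$

**Proof:** We have $(\mathbf KE,V)=-\nu(\mathbf SX,V)$. Taking $V=E$ gives
$$0\le(\mathbf KE,E)=\nu(\mathbf SX,X_*)-\nu\|X\|_{\mathbf S}^2.$$
The three bounds follow in turn from the Schwarz inequality. $\square$

## 3 Analysis of the continuous problem

Points of $\Omega_n$ are written $(y,z)$ with $y=(y_1,y_2)$, and $e_3$ is the unit vector in the $z$ direction. The norm $\|\cdot\|$ is the root mean square, so $\|v\|\le n\|\nabla v\|$ for mean-zero $v$. The orthogonal projection onto solenoidal fields is denoted by $\mathbf P$.

For $a\in\mathbb R^n$, set
$$s_a(t)=\sum_{j=1}^na_j\sin\frac{jt}n,\qquad c_a(t)=-\sum_{j=1}^n\frac nj\,a_j\cos\frac{jt}n .$$
Then $c_a'=s_a$ and $\|s_a\|^2=|a|^2/2$. We store $M$ in a stream function:
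$$\psi(y)=2\sum_{j,k=1}^nM_{jk}\sin\frac{jy_1}n\sin\frac{ky_2}n,\qquad W=(\partial_2\psi,-\partial_1\psi,0).$$
By (2.1), $\|W\|_\infty\le3n$. Let
$$\mu=R^{-2},\qquad\eta=R^{-11},\qquad\varepsilon=R^{-15},\qquad g(y)=-s_b'(y_1),$$
and let $w_0=e_3+2\varepsilon(\cos z,\cos2z,0)$. The data of the Oseen problem are

$$w=w_0+\varepsilon^3\eta W,\qquad \nu=\varepsilon^3\eta\mu=R^{-58},\qquad f=\varepsilon^3\eta\,g\,e_3. \tag{3.1}$$

**Theorem 3.1** *Assume (2.1), and set $u_x=c_x(y_2)e_3$. The mean-zero solution $u$ of the Oseen equations with the data (3.1) satisfies*

$$\|\nabla(u-u_x)\|\le CR^{-1}\|\nabla u_x\|. \tag{3.2}$$

*The same estimate holds for the Fourier–Galerkin solution on $\Lambda_n$.*

**Remark 3.1** A uniform wind annihilates every field $\theta(y)e_3$. The helical perturbation in $w_0$ reduces this family, at order $\varepsilon^3$, to sums of a function of $y_1$ and a function of $y_2$. The wind $W$ then couples these two functions through $M$.

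The first step is a Rayleigh–Schrödinger expansion (cf. [14]). Let $\mathbf L$ be the Fourier multiplier in $y$ with symbol $i\sigma(\xi)$, where

$$\sigma(\xi)=\frac{12\,\xi_1^2\xi_2\,r^2}{(r^2+1)^2(r^2+4)},\qquad r=|\xi|. \tag{3.3}$$

Since $\sigma$ is odd, $\mathbf L$ maps real functions to real functions.

**Lemma 3.1** *Let $\theta(y)$ be a real mean-zero trigonometric polynomial whose wave vectors satisfy $|\xi_1|,|\xi_2|\le2$. There is a real, solenoidal, mean-zero field $U$ with wave vectors in $\Lambda_n$ such that*
$$\|U-\theta e_3\|\le C\varepsilon\|\nabla\theta\|,\qquad \|\mathbf P(w_0\cdot\nabla U)-\varepsilon^3(\mathbf L\theta)e_3\|\le C\varepsilon^4\|\nabla\theta\|.$$

**Proof:** Fix $\xi\ne0$. For $m\in\mathbb Z$, define
$$t_m=\frac{(-m\xi/r,\ r)}{(r^2+m^2)^{1/2}},\qquad \Phi_{\xi,m}=t_m\,e^{i(\xi\cdot y+mz)}.$$
These fields are solenoidal and orthonormal, and $t_0=e_3$. At the wave vector $(\xi,m)$, the projection $\mathbf P$ maps $t_{m'}$ to $(t_m\cdot t_{m'})t_m$. Hence $\mathbf P(w_0\cdot\nabla)$ acts on the span of the $\Phi_{\xi,m}$ by the matrix $i(D+\varepsilon V)$, where $D=\operatorname{diag}(m)$ and
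$$V_{mm'}=\kappa_{m-m'}\,\frac{r^2+mm'}{(r^2+m^2)^{1/2}(r^2+m'^2)^{1/2}}.$$
Here $\kappa_{\pm1}=\xi_1$, $\kappa_{\pm2}=\xi_2$, and all other $\kappa_j$ vanish. In particular, $\|V\|\le3r\le9$.

Let $\chi$ be the unit sequence at $m=0$, and let $D^+$ be the pseudoinverse of $D$. Set
$$v(\xi)=\sum_{l=0}^3(-\varepsilon D^+V)^l\chi .$$
Since $DD^+=I-\chi\chi^T$,

$$(D+\varepsilon V)v=\big[\varepsilon V_{00}-\varepsilon^2(VD^+V)_{00}+\varepsilon^3(VD^+VD^+V)_{00}\big]\chi-\varepsilon^4V(D^+V)^3\chi. \tag{3.4}$$

We have $V_{00}=0$. Also $(VD^+V)_{00}=\sum_{m\ne0}V_{0m}^2/m=0$, because the terms for $m$ and $-m$ cancel. The third coefficient is
$$\sum_{m,m'\ne0}\frac{V_{0m}V_{mm'}V_{m'0}}{mm'}.$$
Only the pairs $\pm(1,2)$, $\pm(2,1)$ and $\pm(1,-1)$ contribute. Their sum is
$$2\xi_1^2\xi_2\left[\frac{r^2(r^2+2)}{(r^2+1)(r^2+4)}-\frac{r^2(r^2-1)}{(r^2+1)^2}\right]=\sigma(\xi).$$
Thus $|v-\chi|\le C\varepsilon r$, and (3.4) gives $|(D+\varepsilon V)v-\varepsilon^3\sigma\chi|\le C\varepsilon^4r$.

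Let $U$ be the real part of $\sum_{\xi,m}\hat\theta(\xi)v_m(\xi)\Phi_{\xi,m}$. Since $v_m=0$ for $|m|>6$, its wave vectors lie in $\Lambda_n$. Both estimates follow from Parseval's identity. $\square$

The second step solves the resulting equation for $\theta$ approximately.

**Lemma 3.2** *There is a $\theta$ as in Lemma 3.1 such that*
$$\|\nabla(\theta-c_x(y_2))\|\le C|x|/R,\qquad \|\mathbf L\theta+\eta(-\mu\Delta\theta+W\cdot\nabla\theta-g)\|\le C\eta^2n^7|x|.$$

**Proof:** Define $a,d\in\mathbb R^n$ by

$$(\mu I+T)\begin{pmatrix}a\\d\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix},\qquad T=\begin{pmatrix}0&M\\-M^T&0\end{pmatrix}. \tag{3.5}$$

Since $T$ is skew-symmetric, $\|(\mu I+T)^{-1}\|\le\|T^{-1}\|\le R$. Moreover, $(\mu I+T)(a,d-x)=-\mu(0,x)$. Therefore $|(a,d-x)|\le|x|/R$.

Set $\theta_0=c_a(y_1)+c_d(y_2)$. Then
$$W\cdot\nabla\theta_0=s_a(y_1)\,\partial_2\psi-s_d(y_2)\,\partial_1\psi .$$
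The average of this function over $y_1$ is $s'_{M^Ta}(y_2)$, and its average over $y_2$ is $-s'_{Md}(y_1)$. By (3.5),
$$-\mu\Delta\theta_0+W\cdot\nabla\theta_0=g+\zeta,$$
where $\zeta$ consists of the Fourier modes of $W\cdot\nabla\theta_0$ with $\xi_1\xi_2\ne0$. In particular, $\|\zeta\|\le Cn|x|$.

These modes satisfy $1/n\le|\xi_1|,|\xi_2|\le2$, so (3.3) gives $|\sigma|^{-1}\le Cn^5$ on them. Hence $\theta_1=-\mathbf L^{-1}\zeta$ is defined on the same modes, and $\|\theta_1\|\le Cn^6|x|$. The derivatives of $\theta_1$ obey the same bound, since its wave vectors are bounded.

Let $\theta=\theta_0+\eta\theta_1$. The first assertion holds because $\eta n^6\le1/R$. Since $\mathbf L\theta_0=0$, the expression in the second assertion equals $\eta^2(-\mu\Delta\theta_1+W\cdot\nabla\theta_1)$, which has the stated bound. $\square$

**Proof (of Theorem 3.1):** Take $\theta$ from Lemma 3.2 and $U$ from Lemma 3.1, and put $U'=U-\theta e_3$. We have $\|\nabla\theta\|\le C|x|$. Thus $U'$ and its first two derivatives have norm at most $C\varepsilon|x|$.

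Fields of the form $\phi(y)e_3$ are solenoidal. The residual $\rho=\mathbf P(-\nu\Delta U+w\cdot\nabla U)-f$ can therefore be written as
$$\begin{aligned}\rho={}&\varepsilon^3\big[\mathbf L\theta+\eta(-\mu\Delta\theta+W\cdot\nabla\theta-g)\big]e_3\\&+\big[\mathbf P(w_0\cdot\nabla U)-\varepsilon^3(\mathbf L\theta)e_3\big]+\varepsilon^3\eta\,\mathbf P(-\mu\Delta U'+W\cdot\nabla U').\end{aligned}$$
Since $\eta n\le1$, the two lemmas give
$$\|\rho\|\le C(\varepsilon^3\eta^2n^7+\varepsilon^4)|x|\le C\nu R^{-2}|x|.$$
The convection term is skew-symmetric, so
$$\nu\|\nabla(u-U)\|^2=-(\rho,u-U)\le n\|\rho\|\,\|\nabla(u-U)\|.$$
Hence $\|\nabla(u-U)\|\le C|x|/R$. The same argument applies to the Fourier–Galerkin solution, because $U$ belongs to its trial space.

Finally, $\|\nabla(U-u_x)\|\le C|x|/R$ by the two lemmas, and $\|\nabla u_x\|=|x|/\sqrt2$. This proves (3.2). $\square$

**Remark 3.2** For a scalar convection–diffusion equation, the factors $t_m\cdot t_{m'}$ are replaced by one and the third coefficient in (3.4) vanishes. The symbol (3.3) is therefore an effect of the pressure.

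## 4 Analysis of the Galerkin discretization

We recall the pair used in [6], which comes from [13]. The unit square is divided into squares of side $h$, each cut along its southwest–northeast diagonal. Velocities are continuous, piecewise linear and zero on the boundary. Pressures have mean zero and are constant on each square. On each $2\times2$ macroelement they satisfy

$$p_{SW}+p_{NE}=p_{NW}+p_{SE}. \tag{4.1}$$

The operators are $(\mathbf SU,V)=\int\nabla U:\nabla V$ and $(\mathbf KU,V)=\int(w\cdot\nabla U)\cdot V$. For a solenoidal wind, $\mathbf K$ is skew-symmetric and agrees with the convection form in [6].

**Theorem 4.1** *Assume (2.2), and let $h=1/(12n)$. Then $(M,b)$ is represented by an instance of (P2), and also by an instance of (P3).*

We use coordinates in which $h=1$ and divide the domain into $12\times12$ tiles. Tile $(i,j)$ lies in the $i$th row from the bottom and the $j$th column from the left.

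In the local coordinates of a tile, consider the mesh path with successive corners
$$\begin{gathered}(0,6),\ (2,8),\ (2,9),\ (3,10),\ (4,10),\ (6,12),\ (6,10),\\ (10,10),\ (10,8),\ (9,8),\ (8,7),\ (8,6),\ (12,6).\end{gathered}$$
It has 22 edges. Together with its image under the half-turn about $(6,6)$, it forms a simple clockwise loop with nodes $z_0,\dots,z_{43}$. The loop meets the boundary of the tile only at
$$z_0=(0,6),\qquad z_7=(6,12),\qquad z_{22}=(12,6),\qquad z_{29}=(6,0).$$
Thus horizontally adjacent loops share one node of even index, and vertically adjacent loops share one node of odd index.

For a triangle $T$, let $\beta_T$ be the square of its cubic bubble, scaled to have mean one on $T$. Set $\psi_T=-2/M_{ij}$ if $T$ is inside the loop of tile $(i,j)$, and $\psi_T=0$ otherwise. Define
$$\psi=\sum_T\psi_T\beta_T,\qquad w=(\partial_2\psi,-\partial_1\psi).$$
This wind is continuous, solenoidal and piecewise quintic.

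For scalar piecewise linear $u$ and $v$, integration by parts gives

$$\int(w\cdot\nabla u)v=\sum_T\psi_T\oint_{\partial T}v\,du=\sum_{i,j}\sum_{k=0}^{43}a_k^{ij}(u)\,v(z_k^{ij}). \tag{4.2}$$

Here $\partial T$ is oriented counterclockwise, indices are taken modulo 44, and
$$a_k^{ij}(u)=\frac{u(z^{ij}_{k+1})-u(z^{ij}_{k-1})}{M_{ij}}.$$
We write $(\mathbf Ku)_z$ for the value of (4.2) when $v$ is the nodal basis function $\phi_z$.

**Lemma 4.1** *Let $e$ be a scalar finite element function vanishing on the boundary, and suppose that $|(\mathbf Ke)_z|\le\rho$ at all interior loop nodes. Then the vector with entries $\lambda_j=a_7^{1j}(e)$ satisfies $|\lambda|\le CRn^{5/2}\rho$.*

**Proof:** For odd $k\ne7,29$ we have $|a_k^{ij}|\le\rho$. The sum of $a^{ij}_k$ over all odd $k$ telescopes to zero, so $|a_7^{ij}+a_{29}^{ij}|\le20\rho$. At a shared odd node, $|a_7^{ij}+a_{29}^{i+1,j}|\le\rho$. Consequently $|a_7^{ij}-\lambda_j|\le21n\rho$.

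Both ends of row $i$ lie on the boundary. Hence
$$0=e(z_{22}^{in})-e(z_0^{i1})=\sum_jM_{ij}\sum_{k\text{ odd},\,k<22}a_k^{ij}=(M\lambda)_i+O(n^2\rho).$$
The result follows from $\|M^{-1}\|\le2R$. $\square$

The next lemma shows that the divergence constraint does not restrict the values on the loops.

**Lemma 4.2** *For each interior loop node $z$ there is a $V_z\in\ker\mathbf B$ which equals $(1,0)$ at $z$, vanishes at all other loop nodes, and satisfies $\|V_z\|_{\mathbf S}\le Cn^2$.*

**Proof:** Call an interior node *free* if it lies on no loop. For a pressure $p$, in terms of its values on the four squares around a node $z$,
$$\int p\,\nabla\phi_z=\tfrac12(p_{SW}-p_{NE})(1,1)+\tfrac12(p_{NW}-p_{SE})(1,-1).$$
Let $d$ be the largest modulus of these two differences over all free nodes. We claim that

$$\|p\|_\infty\le Cnd. \tag{4.3}$$

Say that two values *agree* if they differ by at most $Cd$. Call a macroelement *regular* if its center is free. By (4.1), the four values on a regular macroelement agree. The values on two regular macroelements agree if they share an edge with a free midpoint, or if they lie diagonally opposite at a free corner.

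In a tile, let $[s,t]$ denote the macroelement with lower left corner $(2s,2t)$. In the upper half of the tile, only $[0,3]$ and $[2,5]$ are not regular. The other sixteen form three chains, in which consecutive members share a free midpoint:

- $[0,4],\ [0,5],\ [1,5]$;
- $[2,4],\ [1,4],\ [1,3],\ [2,3],\ [3,3],\ [3,4],\ [4,4]$;
- $[3,5],\ [4,5],\ [5,5],\ [5,4],\ [5,3],\ [4,3]$.

The free corner $(2,10)$ joins $[0,5]$ to $[1,4]$, and the free corner $(8,8)$ joins $[3,4]$ to $[4,3]$. So all values on the three chains agree.

The free nodes $(1,8)$ and $(2,7)$ tie three squares of $[0,3]$ to these chains, and (4.1) then controls the fourth square. The free nodes $(4,11)$ and $(5,10)$ do the same for $[2,5]$.

The lower half of the tile is treated by symmetry, and the free midpoint $(5,6)$ joins the two halves. Adjacent tiles are joined at the midpoints $(12,1)$ and $(1,12)$. Since $p$ has mean zero, (4.3) follows.

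By (4.3), $\|p\|_{L^2}\le Cn^2d$. By duality, the restriction of $\mathbf B$ to the span of the free nodal functions is onto. It has a right inverse of norm at most $Cn^2$, with nodal values measured in the Euclidean norm. We apply this right inverse to $\mathbf B(\phi_z,0)$ and subtract the result from $(\phi_z,0)$ to obtain $V_z$. $\square$

**Proof (of Theorem 4.1):** We construct a scalar function $u_*$ which vanishes except at the even loop nodes. Its values there are determined by $u_*(z_0^{i1})=0$ and
$$a_7^{ij}=-a_{29}^{ij}=x_j,\qquad a_1^{i1}=-a_{43}^{i1}=-b_i/M_{i1},$$
with $a_k^{ij}=0$ in all other cases with $k$ odd. These increments sum to zero around each loop. At the right end of row $i$ they give $u_*(z_{22}^{in})=(Mx-b)_i=0$. Thus $u_*$ vanishes on the boundary, and $\|u_*\|_\infty\le C|x|$.

By (4.2), $(\mathbf Ku_*)_z$ equals $-b_i/M_{i1}$ at $z_1^{i1}$ and $b_i/M_{i1}$ at $z_{43}^{i1}$. It vanishes at all other interior nodes. We take these values as the first component of $F$, and zero as the second. Note that $F$ can be computed without knowing $x$.

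For (P2), let $Z=\ker\mathbf B$ and take $V_z$ from Lemma 4.2. For (P3), let $Z$ be the whole velocity space and take $V_z=(\phi_z,0)$. In both cases set $X_*=\sum_zu_*(z)V_z$. The operator $\mathbf K$ sees only values on the loops, so $\mathbf KX_*=F$. Moreover, $\|X_*\|_{\mathbf S}\le Cn^4|x|$.

By Lemma 2.1 with $V=V_z$, the first component of $X-X_*$ satisfies the hypothesis of Lemma 4.1 with $\rho=C\nu n^6|x|$. Let $X_1$ be the first component of $X$, and put $\tilde x_j=a_7^{1j}(X_1)$. Then
$$|\tilde x-x|\le C\nu R^{10}|x|.$$
We choose $\nu=R^{-11}$. The required bound on $X$ also follows from Lemma 2.1.

The Dirichlet form and (4.2) are unchanged when the domain and $\psi$ are rescaled to the unit square. There $\|w\|_\infty\le CR^5$. Dividing $w$, $\nu$ and $F$ by $CR^5$ leaves $X$ unchanged and completes the proof. $\square$

**Remark 4.1** This wind varies inside the elements and does not belong to the discrete velocity space. The wind of the next section does belong to its velocity space, so the resulting matrix is that of a Picard step.

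## 5 Analysis of the upwind discretization

We describe the MAC scheme [12] on $[0,L]^2$ with unit mesh size. Rescaling to the unit square only replaces $\nu$ by $\nu/L$.

Horizontal velocities are located at the nodes $(i,j+\frac12)$ and vertical velocities at $(i+\frac12,j)$. They vanish at boundary nodes. The discretely solenoidal fields are the fields $U=\operatorname{curl}\varphi$ given by
$$U_1(i,j+\tfrac12)=\varphi(i,j+1)-\varphi(i,j),\qquad U_2(i+\tfrac12,j)=\varphi(i,j)-\varphi(i+1,j),$$
where $\varphi$ vanishes at the boundary vertices. The operator $\mathbf S$ is the usual five-point operator with no-slip conditions.

Let $w=\operatorname{curl}\psi$. For neighboring nodes $P,Q$ of the same component, let $q_{PQ}=-q_{QP}$ be the flux from $P$ to $Q$. It is the mean of the two nearest values of the normal component of $w$. At an interior node,

$$(\mathbf KU)_P=\tfrac12\sum_Q(\vartheta|q_{PQ}|-q_{PQ})(U_P-U_Q). \tag{5.1}$$

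Here $\vartheta\in(0,1]$ is fixed, and $\vartheta=1$ is first order upwinding. Since $\sum_Qq_{PQ}=0$ at interior nodes,

$$(\mathbf KU,U)=\frac\vartheta2\sum_{\{P,Q\}}|q_{PQ}|(U_P-U_Q)^2. \tag{5.2}$$

**Theorem 5.1** *Assume (2.2). Then $(M,b)$ is represented by an instance of (P4) with $L=60\,n\log_2R$. In grid units, the stream function of the wind takes only the values $0$ and $\pm1$.*

We first simplify the coefficients by binary expansion, a standard device (cf. [16]).

**Lemma 5.1** *Let $s=4\log_2R$ and $J=3ns$. In $O(J^2)$ operations one can construct $H\in\{0,1\}^{J\times J}$ and $\beta\in\mathbb R^J$ with the following properties. The system $Hy=\beta$ has a solution which contains $x$ as a specified subvector $y^0$, and $|y|_\infty+|\beta|_\infty\le CR^4|x|$. Moreover, every $e\in\mathbb R^J$ satisfies*
$$|e^0|\le CRn^{3/2}|He|_\infty .$$

**Proof:** The entries of $R^4M$ are integers of modulus less than $2^s$. We use unknowns $y_{jt},y'_{jt},y''_{jt}$ for $1\le j\le n$ and $0\le t<s$, and the equations
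$$y_{jt}+y'_{jt}=0,\qquad y_{jt}+y''_{jt}=0,\qquad y_{j,t+1}+y'_{jt}+y''_{jt}=0,$$
the last for $t<s-1$. They force $y_{jt}=-y'_{jt}=2^ty_{j0}$.

We also include the $n$ equations $R^4My^0=R^4b$, where $y^0=(y_{j0})_j$. In row $i$, each nonzero binary digit of $R^4|M_{ij}|$, in position $t$, contributes the term $y_{jt}$ if $M_{ij}>0$ and the term $y'_{jt}$ otherwise.

Suppose that $|He|_\infty=\rho$. By induction, $e_{jt}$ and $-e'_{jt}$ differ from $2^te_{j0}$ by at most $4\cdot2^t\rho$. The last $n$ equations then give $|Me^0|_\infty\le5n\rho$, and the estimate follows. $\square$

**Proof (of Theorem 5.1):** Note that $L=5J$. Number the columns of $H$ by $l=0,\dots,J-1$ and its rows by $k=1,\dots,J$. Add a zero row $k=0$ with $\beta_0=0$, and put $t_k=4k+3$.

*The wind.* The function $\psi$ vanishes except at the following vertices.

- At $(5l+1,t)$ and $(5l+4,t)$, for odd $t$ with $3\le t\le4J+3$, set $\psi=(-1)^{(t+1)/2}$. These vertices form the *left rod* and the *right rod* of column $l$.
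- For each $k$ and $l$, set $\psi=-1$ at $(5l+2,t_k)$ if $H_{kl}=1$, and at $(5l+3,t_k)$ if $H_{kl}=0$. We call this vertex a *lock*.

The *block* of such a vertex is the closed square of side two centered there. It contains six nodes of each component. The fluxes are linear in $\psi$, and each vertex contributes only to the two six-cycles through these nodes. By (5.1),

$$\mathbf KU=0\quad\text{if each component of }U\text{ is constant on every block.} \tag{5.3}$$

For the vertical component, the flux between $(i-\frac12,j)$ and $(i+\frac12,j)$ is $\frac12(\psi(i,j+1)-\psi(i,j-1))$. The flux between $(i+\frac12,j)$ and $(i+\frac12,j+1)$ is $\frac12(\psi(i,t)-\psi(i+1,t))$, where $t$ is the odd one of $j,j+1$. Two nonzero values of $\psi$ in the same difference always have opposite signs. Therefore

$$|q_{PQ}|\ge\tfrac12\quad\text{along the six-cycle of vertical velocity nodes in every block.} \tag{5.4}$$

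*An inviscid solution.* For each $k$, prescribe at the abscissas $5l+\frac12,\dots,5l+\frac92$ the five vertical velocities
$$\tfrac35y_l,\qquad\tfrac35y_l,\qquad(H_{kl}-\tfrac25)y_l,\qquad-\tfrac25y_l,\qquad-\tfrac25y_l .$$
For $l=0$, subtract $\beta_k$ from the middle value. The sum of all these values is $(Hy)_k-\beta_k=0$. Hence they are the differences $\varphi_k(i)-\varphi_k(i+1)$ of a function with $\varphi_k(0)=\varphi_k(L)=0$.

Set $\varphi(\cdot,t)=\varphi_k$ for $|t-t_k|\le1$, and $\varphi(\cdot,t_k+2)=\frac12(\varphi_k+\varphi_{k+1})$ for $k<J$. Set $\varphi=0$ elsewhere. Since $L\ge4J+5$, the field $X_*=\operatorname{curl}\varphi$ is an admissible solenoidal velocity. As $L\le CR^2$,
$$\|X_*\|_{\mathbf S}\le CL^2R^4|x|\le CR^8|x|.$$

Let $X_\beta$ have vertical component $-\beta_k$ at the three nodes $(\frac52,t)$ with $|t-t_k|\le1$, and let it vanish elsewhere. By construction, $X_*-X_\beta$ is constant on each block centered at height $t_k$. A block centered at height $t_k+2$ belongs to a rod. There $\varphi_k$ and $\varphi_{k+1}$ are affine with the same slope, so $\varphi$ is affine on the block.

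By (5.3), $\mathbf KX_*=\mathbf KX_\beta$. We take $F=\mathbf KX_\beta$, which can be computed without knowing $y$.

*The viscous solution.* Let $E=X-X_*$. By Lemma 2.1, (5.2) and (5.4), the vertical component $E_2$ varies on each block by at most
$$d=C\nu^{1/2}R^8|x|.$$
Set $e_l=E_2(5l+\frac12,3)$ and $e_l'=E_2(5l+\frac92,3)$. Consecutive blocks of a rod share vertical velocity nodes, and each lock shares such nodes with the adjacent rod. Thus $E_2=e_l+O(Ld)$ on the left rod and its locks, and $E_2=e'_l+O(Ld)$ on the right rod and its locks.

The field $E$ is solenoidal, so its total flux through the line at height $t_k$ is zero. This gives
$$\sum_l(2e_l+3e'_l)+\sum_lH_{kl}(e_l-e'_l)=O(L^2d).$$
Subtracting the equation for $k=0$ yields $|H(e-e')|_\infty\le CL^2d$.

Finally, let
$$\tilde y_l=X_2(5l+\tfrac12,3)-X_2(5l+\tfrac92,3)=y_l+e_l-e_l',$$
and set $\tilde x=\tilde y^0$. By Lemma 5.1, $|\tilde x-x|\le C\nu^{1/2}R^{15}|x|$. We choose $\nu=R^{-32}$. The bound on $X$ follows from Lemma 2.1. $\square$

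## 6 Application to direct methods and Uzawa algorithms

**Proof (of Theorem 2.1):** Fix $c\ge1$. Let $R$ be the least power of two above $C_0n^c$, where $C_0$ is a sufficiently large constant depending on $\delta$. Each instance constructed above has $N=n^{2+o(1)}$, and its viscosity is bounded below by a fixed negative power of $N$. One call to a robust solver therefore costs $n^{2\gamma+o(1)}$ operations.

Consider (P1). By Theorem 3.1, the instance (3.1) is resolved. Let $\tilde u$ be the output of the solver. Project it onto the space $\{u_a:a\in\mathbb R^n\}$, orthogonally with respect to $\|\nabla\cdot\|$. This amounts to reading $n$ Fourier coefficients. The projection is $u_{\tilde x}$ for a vector $\tilde x$, and (3.2) gives
$$|\tilde x-x|\le\sqrt2\,\|\nabla(\tilde u-u_x)\|\le(\delta+C/R)|x|\le\tfrac{1+\delta}2|x|.$$
We repeat the procedure with right-hand side $b-M\tilde x$. After $O(\log n)$ repetitions the relative error is at most $n^{-c}$.

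For (P2)–(P4), round $M$ so that (2.2) holds, and take the instance from Theorem 4.1 or Theorem 5.1. If $\tilde X$ is an approximate velocity, then $X-\tilde X$ is the velocity for the data $(F-\mathbf A\tilde X,-\mathbf B\tilde X)$. For (P3), only the first component of the data is present. Each further call thus reduces the error by the factor $\delta$.

The norm $\|\cdot\|_{\mathbf A_s}$ and the maximum norm are equivalent up to powers of $R$. By the definition of representation, $O(\log R)$ calls therefore determine $x$ with relative error at most $C/R\le n^{-c}$. $\square$

**Corollary 6.1** *Suppose that dense systems have no exponent smaller than $\omega$. Then the least exponent of a robust solver for each of (P2), (P3) and (P4) is exactly $\omega/2$.*

**Proof:** The lower bound is Theorem 2.1. For the upper bound, choose local bases and, where a pressure is present, remove its additive constant by deleting one basis function. The normal equations are then positive definite and couple only unknowns at bounded grid distance. Nested dissection with fast matrix multiplication solves such systems in $N^{\omega/2+o(1)}$ operations [17], [1]. $\square$

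We return to the two questions of the introduction. For a linear pressure preconditioner $\mathbf Q$, the Uzawa algorithm is
$$X_{i+1}=\mathbf A^{-1}(F-\mathbf B^TY_i),\qquad Y_{i+1}=Y_i+\mathbf Q^{-1}(\mathbf BX_{i+1}-G).$$
Its error operator on mean-zero pressures is $\mathbf T=\mathbf I-\mathbf Q^{-1}\mathbf B\mathbf A^{-1}\mathbf B^T$.

**Corollary 6.2** *Suppose that dense systems do not have exponent 2. Then neither of the following can be constructed and applied in $N^{1+o(1)}$ operations for all admissible winds with $\|w\|_\infty\le2$ and all $\nu\ge N^{-c}$, for every fixed $c$.*

*(i) For the Galerkin discretization, a possibly nonlinear approximate inverse $\Psi$ of the kind used in the multistep algorithm of [6], that is,*
$$\|\Psi(\phi)-\mathbf A^{-1}\phi\|_{\mathbf A_s}\le\delta\|\mathbf A^{-1}\phi\|_{\mathbf A_s}\quad\text{for all }\phi.$$

*(ii) For the upwind discretization with $\vartheta=1$, an operator $\mathbf Q^{-1}$, possibly nonsymmetric and dependent on the wind, such that*
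$$\|\mathbf T^k\|\le N^{O(1)}(1-1/t)^k\quad\text{for all }k\ge0,\qquad\text{with }t=N^{o(1)}.$$

**Proof:** A map as in (i) is a robust solver of exponent one for (P3), so Theorem 2.1 applies.

In case (ii), (5.1) shows that $\mathbf A$ has nonpositive off-diagonal entries and is diagonally dominant by rows and columns. Its condition number is polynomial in $N$. By [7, Corollary 1.2 and the discussion following it], such a system can be solved to any inverse polynomial relative accuracy in $N\log^{O(1)}N$ operations, with high probability.

The inverse of $\mathbf B\mathbf A^{-1}\mathbf B^T$ is polynomially bounded, by [6, Lemma 2.1] and the inf–sup condition. Hence so is
$$\mathbf Q^{-1}=(\mathbf I-\mathbf T)(\mathbf B\mathbf A^{-1}\mathbf B^T)^{-1}.$$

Run the Uzawa algorithm from $Y_0=0$ on the instance of Theorem 5.1, with inner solves of relative accuracy $\tau$. The pressure errors satisfy
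$$E_{i+1}=\mathbf TE_i+r_i,\qquad |r_i|\le\tau N^{O(1)}(|F|+|E_i|).$$
Let $\tau$ be a sufficiently small negative power of $N$. The bound on $\mathbf T^k$ then gives, by induction,
$$|E_i|\le N^{O(1)}\big((1-1/t)^i+\tau\big)|F|.$$
After $O(t\log N)$ steps, the velocity error is at most any prescribed negative power of $N$ times $|F|$. Since $|F|\le R^{C}|x|$, this solves the dense system in $n^{2+o(1)}$ operations, contrary to the hypothesis. $\square$
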